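# Learning to Smooth Agnostically: A Convex Algorithm That Competes with Latent Chain CRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the Agnostic Smoothing Machine (ASM), a convex learning algorithm that smooths as well as the best latent chain Conditional Random Field (CRF) on every data distribution. The competing CRFs have real-valued features, weight vectors of norm at most $B$, and forgetting time $\tau$. They may have any number of latent states and need not be observable. With $\Lambda=B\tau$, ASM reaches excess risk $\epsilon$ from $((2+\Lambda)/\epsilon)^{O(1+\Lambda^2)}$ trajectories, in time polynomial in that number and the input size. The sample size does not depend on the number of states, the feature dimension, or the sequence length. The proof combines a complex two-filter formula with Grothendieck's inequality to place all these smoothers near one ball of a fixed kernel space. We show that the quadratic exponent is essentially optimal for every kernel, and that every learner needs an exponent at least linear in $\Lambda$. The guarantee extends to loopy graphs with weak interactions.

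## 1 INTRODUCTION

A smoother estimates the label at each position of a sequence from the observations on both sides of it. Handwriting recognition, text segmentation and offline state estimation all take this form.

Chain CRFs [Lafferty et al., 2001] are a standard model for such tasks, and adding latent states makes them much more expressive [Quattoni et al., 2007, Thai et al., 2018]. Latent states also make the likelihood non-convex. Training directly on the accuracy of the marginals is non-convex even without them [Domke, 2013].

Spectral and moment methods avoid local optima [Hsu et al., 2009, Stratos et al., 2013, Chaganty and Liang, 2014]. Their guarantees assume that the model generated the data and that its states are observable, and they can fail under mismatch [Kulesza et al., 2014].

Sun et al. [2016] proposed the Smoothing Machine (SMACH) to avoid local optima and tolerate mismatch at the same time. SMACH learns a forward filter, a backward filter and a rule for combining them, each by supervised learning. Its risk bound contains the regression errors and the Bayes errors of both filters, and these terms do not vanish as data accumulate. This leaves the motivating question open: *can an efficient algorithm match the smoothing performance of the best latent CRF when no latent CRF generated the data?*

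We answer yes for CRFs with bounded weights and bounded forgetting time. To our knowledge this is the first such guarantee for high-dimensional real-valued observations. For a small finite alphabet, one can tabulate windows of observations, in the spirit of Sharan et al. [2018]. For observations in $\mathbb R^d$, such a table is exponential in $d$.

The closest agnostic results concern shallow networks. Shalev-Shwartz et al. [2011] learn one sigmoid of weight norm $B$ in time $(B/\epsilon)^{O(B)}$, and we use products of their kernel. Zhang et al. [2016] extend their method to networks of constant depth. A smoother is harder in two ways. Its effective depth grows with $\log(1/\epsilon)$. Each layer also divides by a partition function over arbitrarily many states, and expanding even one such reciprocal in powers of the partition function costs degree $e^{\Omega(B)}$.

Our contributions are: (1) Every smoother in the class is uniformly close to a function of polynomial norm in one explicit kernel space. (2) Consequently, stochastic gradient descent competes with the whole class, with no realizability assumption, no observability assumption and no error floor. (3) The same holds on bounded-degree graphs with weak interactions. (4) Lower bounds show that the exponent must grow with $\Lambda$, and that for kernels it must grow almost quadratically.

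## 2 PRELIMINARIES

A trajectory consists of observations $x=(x_1,\dots,x_T)$, with $x_t\in\mathbb R^d$, and labels $a_1,\dots,a_T$. Let $\mathcal X$ be the set of inputs with $\|x_t\|\le1$ for all $t$. Trajectories are drawn independently from an arbitrary distribution $\mathcal D$ whose inputs lie in $\mathcal X$.

We merge the label and the latent variable of a CRF into one state $s_t$, which ranges over a finite set of any size. A *latent chain CRF* is

$$P_x(s_{1:T})\ \propto\ \prod_{t=2}^T\psi_t(s_{t-1},s_t)\ \prod_{t=1}^T\phi_t(s_t)\,e^{\langle w_t(s_t),x_t\rangle}. \tag{1}$$

Here $\psi_t,\phi_t\ge0$, and some path has positive weight. A readout $y_t$ maps states to the unit ball of $\mathbb R^q$, and the model's *smoother* is

$$f_t(x)=\mathbb E_{P_x}[y_t(s_t)]. \tag{2}$$

When $y_t$ is the one-hot encoding of the label, $f_t(x)$ is the posterior $P(a_t\mid x_{1:T})$.

Let $\ell(p,a)\ge0$ be convex and 1-Lipschitz in $p\in\mathbb R^q$, with $\ell(0,a)$ bounded. The risk of a predictor $G$ at position $t$ is $L_t(G)=\mathbb E_{\mathcal D}\,\ell(G(x),a_t)$. This covers absolute loss. It also covers squared loss on the simplex, up to a factor of 4: continue the loss linearly beyond distance 2, and project the final prediction onto the simplex.

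We write $\|g\|_K$ for the norm in the reproducing kernel Hilbert space of $K$. For vector-valued $g$, the squared norms of the coordinates are summed. We use two standard facts [Aronszajn, 1950].

- **(K1)** If $K(x,x')=\langle\Psi_x,\Psi_{x'}\rangle$, then $x\mapsto\langle h,\Psi_x\rangle$ has norm at most $\|h\|$.
- **(K2)** If $c^2K-K'$ is positive semidefinite, then $\|g\|_K\le c\,\|g\|_{K'}$.

The letter $C$ denotes universal constants.

## 3 FORGETTING AND STABILITY

### 3.1 FORGETTING

For each input, $P_x$ is a Markov chain. We ask that it forget its starting state.

**Definition ($\tau$-forgetting).** A CRF is $\tau$-forgetting if, for every $x\in(\mathbb R^d)^T$, every $t\le T-\tau$, and all states $s,s'$ of positive probability at time $t$,

$$\mathrm{TV}\big(P_x(s_{t+\tau}\in\cdot\mid s_t=s),\ P_x(s_{t+\tau}\in\cdot\mid s_t=s')\big)\le\tfrac12 .$$

For $B>0$, let $\mathcal C(B,\tau)$ be the class of $\tau$-forgetting CRFs with $\|w_t(s)\|\le B$ for all $t,s$. The parameter

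$$\Lambda=B\tau$$

bounds the evidence that the model can collect during one forgetting time.

Bounded transition potentials imply forgetting. The posterior transition kernel is proportional to $\psi_t(s,s')v(s')$ for some $v\ge0$. If $\max\psi_t/\min\psi_t\le\kappa$, each row dominates $\kappa^{-1}v/\sum v$, so one step contracts total variation by a factor $1-1/\kappa$. Hence $\tau=\lceil\kappa\rceil$ works for all inputs and unary potentials. This is the usual mixing condition in filtering theory [Cappé et al., 2005]. It restricts only the competing models and places no condition on $\mathcal D$.

### 3.2 STABLE FUNCTIONS

The input enters Eq. 1 only through the *fields* $\theta_u(s)=\langle w_u(s),x_u\rangle$. We will need to perturb these fields in complex directions, including directions that no input produces.

Consider $J$ disjoint blocks $I_1,\dots,I_J$ of $\tau$ positions each. Let $\mathcal Z$ be the set of complex fields $z$ on these positions such that

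$$\sum_{u\in I_j}\max_s|z_u(s)|\le\tfrac1{26}\qquad\text{for every }j. \tag{3}$$

**Definition (Stability).** Let $f(x)=F(\theta(x))$ be an $\mathbb R^q$-valued function of the inputs in these blocks, with weights of norm at most $B$. We call $f$ *stable* if, for every real $x$, the map $z\mapsto F(\theta(x)+z)$ extends holomorphically to a neighborhood of $\mathcal Z$ and has norm at most 2 on $\mathcal Z$.

By Cauchy's estimates, each derivative of a stable function is bounded.

## 4 ALGORITHM

### 4.1 A BIDIRECTIONAL KERNEL

Fix a position $t$ and an integer $r\ge1$. Divide the window $\{t-r\tau+1,\dots,t+r\tau\}$ into $J=2r$ consecutive blocks of length $\tau$. Positions outside $1,\dots,T$ receive zero inputs and a single dummy state. Define

$$K_t(x,x')=\prod_{j=1}^{2r}\Big(2-\frac1\tau\sum_{u\in I_j}\langle x_u,x_u'\rangle\Big)^{-1}. \tag{4}$$

Each factor is a power series with nonnegative coefficients in an inner product. Thus $K_t$ is a kernel on $\mathcal X$, and $K_t(x,x)\le1$.

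### 4.2 AGNOSTIC SMOOTHING MACHINES

ASM makes one pass of stochastic gradient descent in this kernel space.

**Algorithm 1** Agnostic Smoothing Machine (ASM)

1. **Input:** trajectories $(x^i,a^i)$ for $1\le i\le M$, and parameters $B,\tau,\epsilon$.
2. Set $r=\lceil\log_2((16\Lambda+2)/\epsilon)\rceil$ and $\eta=\epsilon/2$.
3. For each position $t$, set $G_t^1=0$. For $i=1,\dots,M$:
   - take a subgradient $\xi$ of $\ell(\cdot,a_t^i)$ at $G_t^i(x^i)$;
   - set $G_t^{i+1}=G_t^i-\eta\,\xi\,K_t(x^i,\cdot)$.
4. **Return:** $\hat G_t=\frac1M\sum_{i=1}^MG_t^i$ for each $t$.

Training uses $O(TM^2(r\tau d+q))$ arithmetic operations and $TM$ subgradient evaluations.

### 4.3 DISCUSSION

Like SMACH, ASM optimizes smoothing performance directly and never outputs a CRF. Its feature map is a tensor product of a past representation and a future representation. SMACH trains those representations on filtering problems, whose errors then enter its bound. ASM fixes them in advance and trains only the step that combines them. What must be proved is that one fixed representation suffices for the whole class.

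## 5 THEORETICAL ANALYSIS

We first show that smoothers are nearly local and that their local versions are stable. Proofs of all statements are in the Appendix.

**Lemma 5.1.** *Take a model in $\mathcal C(B,\tau)$. Let $\tilde f_t(x)$ be its smoother evaluated with all inputs outside the window set to zero. Then $\|f_t-\tilde f_t\|\le8\Lambda2^{-r}$ on $\mathcal X$, and $\tilde f_t$ is stable.*

This is a quantitative case of the classical connection between mixing and analyticity [Dobrushin and Shlosman, 1987]. Analyticity in $x$ alone would not be enough for our purpose. For example, $\|x\|^2$ is analytic, but its kernel norm grows with $d$. The next lemma removes both the dimension and the number of states. Let $A_j$ be one half of the Laplacian in the inputs of block $j$, and set $0^0=1$.

**Lemma 5.2.** *Let $f$ be stable and $\gamma=52^2B^2\tau$. For all integers $k_1,\dots,k_J\ge0$ and all real $x$,*

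$$\big\|A_1^{k_1}\cdots A_J^{k_J}f(x)\big\|\le2\prod_{j=1}^J(\gamma k_j^2)^{k_j}. \tag{5}$$

The Laplacian couples states through the Gram matrix of their weight vectors. Grothendieck's inequality writes that matrix as an average of products of sign vectors. The Laplacian therefore becomes an average of derivatives in bounded field directions, which stability controls.

Eq. 5 lets us add Gaussian noise to the input and then cancel most of the resulting bias. Noise is useful because the Gaussian average of any bounded function has a dimension-free kernel norm.

**Lemma 5.3.** *Let $f$ be stable on $J$ blocks, and let $K$ be the product kernel of Eq. 4 over those blocks. For every integer $N\ge J$ there is a function $g$ with*

$$\sup_{\mathcal X}\|f-g\|\le2^{1-N},\qquad\|g\|_K\le e^{C(1+\Lambda^2)N}.$$

Related ideas appear in earlier work. Gatmiry et al. [2024] bound iterates of a diffusion generator to approximate the score of a Gaussian mixture in mean square. Chandrasekaran et al. [2024] use Gaussian perturbations to compete with a perturbed benchmark. Here the approximation is uniform and the benchmark is unperturbed.

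Treating every block at full accuracy would give exponent $NJ$ in Lemma 5.3, and hence only a quasi-polynomial algorithm. We share one accuracy budget among the blocks using the construction of Smolyak [1963]. Sherstov [2013] obtains a similar saving for robust polynomials.

**Theorem 5.4 (Approximation).** *For every model in $\mathcal C(B,\tau)$, every $t$ and every $r\ge1$, there is a function $g$ with*

$$\sup_{\mathcal X}\|f_t-g\|\le(8\Lambda+1)2^{-r},\qquad\|g\|_{K_t}\le e^{C(1+\Lambda^2)r}.$$

Our main result follows.

**Theorem 5.5 (Agnostic smoothing).** *There is a universal constant $C$ such that the following holds. Let $0<\epsilon\le1/2$ and*

$$M\ge\big((2+\Lambda)/\epsilon\big)^{C(1+\Lambda^2)}.$$

*For every distribution $\mathcal D$ and every position $t$, Algorithm 1 satisfies*

$$\mathbb E\,L_t(\hat G_t)\ \le\ \inf_{\mathcal C(B,\tau)}L_t(f_t)+\epsilon. \tag{6}$$

*Moreover, on any sequence of $M$ trajectories with inputs in $\mathcal X$, the iterates $G_t^i$ have average regret at most $\epsilon$ against every smoother in the class.*

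Averaging Eq. 6 over $t$ gives the criterion of Sun et al. [2016], now with a vanishing excess term. The case $T=1$ already covers softmax networks of unbounded width.

Because the bound is free of the number of states, it also covers continuous state spaces. Specifically, Eq. 6 holds against every model of the form of Eq. 1 in which each $\phi_t$ is a probability measure, $\|w_t\|\le B$, and $1\le\psi_t\le\tau$ (Appendix A.4).

Lemma 5.3 does not use the chain structure, so the method extends to graphs with cycles. Consider Eq. 1 with a unary term at each vertex and a potential $\psi_e$ on each edge.

**Theorem 5.6 (Loopy graphs).** *Fix a known graph of maximum degree at most $D$, where $D\ge2$, and let $0<\epsilon\le1/2$. Consider all latent CRFs on it with weights of norm at most $B$ and $|\psi_e-1|\le1/(24D)$. With an explicit change of kernel, Algorithm 1 has expected excess risk at most $\epsilon$ against this class at every vertex, using*

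$$M=(2/\epsilon)^{C(1+B^2)\log D}$$

*samples from any distribution with inputs of norm at most 1. The time per vertex is polynomial in $M$, $d$ and $q$.*

## 6 LOWER BOUNDS

Theorem 5.5 is polynomial for each fixed $\Lambda$. We now show why the exponent has to depend on $\Lambda$. Labels in this section are $\pm1$ and predictions are scalar.

### 6.1 MANY LATENT STATES

The first two bounds hold even when a model in the class generates the labels.

**Theorem 6.1.** *Let $\Lambda\ge3$ and $\epsilon\le1/16$. For suitable $d$ and $T$, every learner with expected excess squared loss at most $\epsilon$ against $\mathcal C(B,\tau)$ needs $(1/\epsilon)^{\Omega(\Lambda)}$ trajectories.*

For kernels, the necessary exponent is almost quadratic.

**Theorem 6.2.** *For each $\delta\in(0,1)$ there is a $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $\epsilon\le10^{-5}$, there are $d,T$ such that every kernel with $K(x,x)\le1$ on $\mathcal X$ fails on some input distribution and some model in $\mathcal C(B,\tau)$, in this sense: each $g$ with excess squared loss at most $\epsilon$ at position 1 has*

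$$\|g\|_K\ge(1/\epsilon)^{\Lambda^{2-\delta}}.$$

Thus no choice of kernel can replace $\Lambda^2$ by a smaller power of $\Lambda$ in Theorem 5.4.

### 6.2 NO LATENT STATES

One might hope that observability removes the growing exponent. Under mismatch it does not, at least for statistical query algorithms. Such an algorithm obtains expectations of $[-1,1]$-valued functions of a trajectory, each to within a tolerance $\zeta$.

**Theorem 6.3.** *Let $\Lambda\ge24$, and let $\epsilon$ be small enough in terms of $\Lambda$. Suppose an algorithm makes $Q$ queries of tolerance $\zeta$ and, on every distribution, has expected excess absolute loss at most $\epsilon$ against the two-label CRFs in $\mathcal C(B,\tau)$ with no latent variable. Then, for suitable $d$ and $T$,*

$$Q/\zeta^2\ge(1/\epsilon)^{\Lambda/24}.$$

## 7 CONCLUSION

One convex procedure competes with every latent chain CRF of bounded weight and forgetting time, on arbitrary data. Its sample complexity is governed by the evidence $\Lambda$ collected during one forgetting time, whatever the number of states and whether or not they are observable.

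The constants in our exponents are large, and we make no claim of practical efficiency. Two questions remain open. For algorithms other than kernel methods, our bounds leave a gap between exponents $\Lambda$ and $\Lambda^2$. We also require forgetting at all real inputs, because the proof adds Gaussian noise, and it may be enough to require it on $\mathcal X$.

## APPENDIX

### A.1 PROOF OF LEMMA 5.1

The states of positive probability at each time do not depend on $x$, and we discard all others. Adding dummy positions preserves forgetting. A $\tau$-step transition kernel halves the diameter of the range of any vector-valued function. It also halves the $\ell_1$ norm of any real measure of total mass zero. The same holds for complex measures of mass zero, because $\|\rho\|_1=\frac\pi2\,\mathbb E\|\mathrm{Re}(e^{i\alpha}\rho)\|_1$ for a uniform angle $\alpha$.

**Locality.** Multiply the inputs outside the window by $\lambda\in[0,1]$. The derivative of the smoother in $\lambda$ is

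$$\sum_{u\text{ outside}}\mathrm{Cov}\big(y_t(s_t),\langle w_u(s_u),x_u\rangle\big).$$

Conditioning on the earlier of the two states bounds each term in norm by $2B\,2^{-\lfloor|u-t|/\tau\rfloor}$. Every outside position has $|u-t|\ge r\tau$, so the sum is at most $8B\tau2^{-r}$. Integrate over $\lambda$.

**Stability.** Fix a real input that vanishes outside the window, and take expectations under its posterior chain. Let $t_j$ be the last position of block $j$, and let $t_0=t-r\tau$. Then $t_r=t$. Let $\pi_j$ be the law of $s_{t_j}$, and let $P_j$ be the transition kernel from $t_{j-1}$ to $t_j$. For $z\in\mathcal Z$ define

$$(Q_jh)(s)=\mathbb E\Big[e^{\sum_{u\in I_j}z_u(s_u)}h(s_{t_j})\ \Big|\ s_{t_{j-1}}=s\Big].$$

Every row of $Q_j-P_j$ has $\ell_1$ norm at most $e^{1/26}-1\le1/25$.

Define forward messages by $\nu_0=\pi_0$ and $\nu_j=\nu_{j-1}Q_j/c_j$, where $c_j$ is the total mass of $\nu_{j-1}Q_j$. We claim that $\|\nu_j-\pi_j\|_1\le1/4$. Assume this for $j-1$, and write

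$$\nu_{j-1}Q_j=\pi_j+(\nu_{j-1}-\pi_{j-1})P_j+\nu_{j-1}(Q_j-P_j).$$

The second term has mass zero and norm at most $1/8$. The third has norm at most $\frac54\cdot\frac1{25}=\frac1{20}$. Hence $|c_j-1|\le1/20$ and

$$\|\nu_j-\pi_j\|_1\le\frac{1/8+2/20}{19/20}<\frac14. \tag{7}$$

Define backward messages by $h_J=1$ and $h_{j-1}=Q_jh_j/\pi_{j-1}(Q_jh_j)$, so that $\pi_j(h_j)=1$. We claim that the range of $h_j$ has diameter at most $1/4$, which implies $\|h_j-1\|_\infty\le1/4$. Assume this for $j$. Then $P_jh_j$ has mean 1 and diameter at most $1/8$, while $\|(Q_j-P_j)h_j\|_\infty\le1/20$. The calculation in Eq. 7 gives the claim for $j-1$.

No normalizer vanishes, and the Markov property gives the two-filter formula

$$F(\theta+z)=\frac{\nu_r(y_th_r)}{\nu_r(h_r)}.$$

The denominator equals $1+(\nu_r-\pi_r)(h_r-1)$, so its modulus is at least $15/16$. The numerator has norm at most $25/16$. The perturbed partition function is therefore nonzero on the compact set $\mathcal Z$. Thus $F$, a ratio of entire functions, is holomorphic near $\theta+\mathcal Z$ and has norm less than 2 on that set. ∎

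### A.2 PROOF OF LEMMA 5.2

We use the dual form of Grothendieck's inequality. If finitely many vectors $v_s$ lie in the unit ball of a real Hilbert space, their Gram matrix lies in

$$K_G\cdot\mathrm{conv}\{\alpha\beta^\top:\alpha,\beta\text{ sign vectors}\},$$

where $K_G<2$ [Krivine, 1979]. This convex hull contains zero. So for each position $u$ there are random sign vectors $\alpha,\beta$ with

$$\langle w_u(s),w_u(s')\rangle=2B^2\,\mathbb E[\alpha(s)\beta(s')]\qquad\text{for all }s,s'.$$

By the chain rule, the Laplacian in $x_u$ acts on functions of the fields as

$$\sum_{s,s'}\langle w_u(s),w_u(s')\rangle\,\frac{\partial^2}{\partial\theta_u(s)\,\partial\theta_u(s')}=2B^2\,\mathbb E[\partial_{u,\alpha}\partial_{u,\beta}].$$

Here $\partial_{u,\alpha}$ differentiates the field at $u$ in direction $\alpha$. Hence $A_j$ acts as $B^2\tau\,\mathbb E[\partial_{u,\alpha}\partial_{u,\beta}]$, with $u$ uniform in $I_j$.

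These operators have constant coefficients. Writing $|k|=\sum_jk_j$, it follows that $\prod_jA_j^{k_j}f$ is $(B^2\tau)^{|k|}$ times an average of mixed derivatives of $F$. Each derivative uses $2k_j$ directions in block $j$, and each direction is a sign vector at one position.

Give each direction its own complex variable, of modulus at most $1/(52k_j)$ if it belongs to block $j$. The combined perturbation lies in $\mathcal Z$. Cauchy's estimate for one derivative in each variable bounds the mixed derivative by $2\prod_j(52k_j)^{2k_j}$. This proves Eq. 5. ∎

### A.3 PROOF OF LEMMA 5.3

Let $H_j^v$ average a function over $N(0,vI)$ noise added to the inputs of block $j$. These operators do not increase the supremum norm. On smooth functions with bounded derivatives, they commute with each other and with all $A_i$, and $\frac{d}{dv}H_j^v=H_j^vA_j$.

**Step 1: Gaussian averages have small kernel norm.** We claim that for bounded $h$ and $v_1,\dots,v_J>0$,

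$$\Big\|\prod_jH_j^{v_j}h\Big\|_K\le\|h\|_\infty\prod_j\sqrt2\,e^{\tau/v_j}. \tag{8}$$

Write $x_{(j)}$ for the concatenated inputs of block $j$. Let $\omega_j\sim N(0,v_jI)$ be independent, and set

$$\Psi_x(\omega)=\prod_j\exp\Big(\frac{\langle\omega_j,x_{(j)}\rangle}{v_j}-\frac{\|x_{(j)}\|^2}{2v_j}\Big).$$

A change of measure gives $\mathbb E\,h(x+\omega)=\mathbb E[h(\omega)\Psi_x(\omega)]$. Also,

$$K'(x,x'):=\mathbb E[\Psi_x\Psi_{x'}]=\prod_j\exp\big(\langle x_{(j)},x'_{(j)}\rangle/v_j\big).$$

By (K1), the Gaussian average has $K'$-norm at most $\|h\|_\infty$.

Since $\lambda^n/n!\le e^{2\lambda}2^{-n}$, the series of $e^{\lambda u}$ is dominated coefficientwise by that of $2e^{2\lambda}/(2-u)$. Take $\lambda=\tau/v_j$ and $u=\langle x_{(j)},x'_{(j)}\rangle/\tau$, and multiply over $j$. This shows that $(\prod_j2e^{2\tau/v_j})K-K'$ is positive semidefinite. Now (K2) gives Eq. 8.

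**Step 2: Cancelling the bias.** For $k\ge1$ put $v_k=1/(44\gamma k)$ and

$$U_{j,k}=H_j^{v_k}\sum_{l=0}^{k-1}\frac{(-v_kA_j)^l}{l!}.$$

Put $U_{j,0}=0$ and $R_{j,k}=I-U_{j,k}$. Expand $v\mapsto H_j^v$ about $v_k$ and evaluate at zero. For $k\ge1$, Taylor's theorem gives

$$R_{j,k}=(-1)^k\int_0^{v_k}\frac{v^{k-1}}{(k-1)!}\,H_j^vA_j^k\,dv.$$

For $0\le l\le k$, the bound $l!\ge(l/e)^l$ yields

$$\frac{v_k^l}{l!}(\gamma l^2)^l\le(e/44)^l\le16^{-l}. \tag{9}$$

Combine these two displays with Lemma 5.2. For every multi-index $k\ge0$,

$$\Big\|\prod_jR_{j,k_j}f\Big\|_\infty\le2\cdot16^{-|k|}. \tag{10}$$

If all $k_j\ge1$, then $\prod_jU_{j,k_j}f$ is a Gaussian average of a function bounded by $2(16/15)^J$, again by Lemma 5.2 and Eq. 9. Eq. 8 then gives

$$\Big\|\prod_jU_{j,k_j}f\Big\|_K\le2^{J+1}e^{44\gamma\tau|k|}. \tag{11}$$

If some $k_j=0$, the left side is zero.

**Step 3: Sharing the accuracy budget.** Define

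$$V_k=\prod_j(U_{j,k_j+1}-U_{j,k_j})=\prod_j(R_{j,k_j}-R_{j,k_j+1}).$$

Expanding the second product and using Eq. 10 gives $\|V_kf\|_\infty\le2(17/16)^J16^{-|k|}$. The series $\sum_kV_kf$ therefore converges absolutely and uniformly. Its sum over the box $0\le k_j<n$ is $\prod_j(I-R_{j,n})f$, which tends to $f$ by Eq. 10.

Set $g=\sum_{|k|\le N}V_kf$. Since $N\ge J$,

$$\|f-g\|_\infty\le2\,(17/16)^J\,4^{-N}\sum_k4^{-|k|}=2\,(17/12)^J\,4^{-N}\le2^{1-N}.$$

Expanding the first product writes $g$ as a signed sum of at most $\binom{N+J}{J}2^J\le8^N$ terms $\prod_jU_{j,k'_j}f$, each with $|k'|\le2N$. Since $\gamma\tau=52^2\Lambda^2$, Eq. 11 gives $\|g\|_K\le e^{C(1+\Lambda^2)N}$. ∎

### A.4 PROOFS OF THEOREMS 5.4 AND 5.5

Apply Lemma 5.3 to $\tilde f_t$ with $N=J=2r$. By Lemma 5.1, the total error is at most $8\Lambda2^{-r}+2^{1-2r}\le(8\Lambda+1)2^{-r}$. This proves Theorem 5.4.

With the value of $r$ in Algorithm 1, every smoother in the class is within $\epsilon/2$ of a function $g$ whose norm is at most $W=((2+\Lambda)/\epsilon)^{C(1+\Lambda^2)}$. Drop the index $t$. Since $\|\xi\|\le1$ and $K(x,x)\le1$,

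$$\|G^{i+1}-g\|_K^2\le\|G^i-g\|_K^2-2\eta\langle\xi,G^i(x^i)-g(x^i)\rangle+\eta^2.$$

Sum over $i$ and use convexity:

$$\frac1M\sum_i\big[\ell(G^i(x^i),a^i)-\ell(g(x^i),a^i)\big]\le\frac{W^2}{2\eta M}+\frac\eta2.$$

The right side is at most $\epsilon/2$ once $M\ge4W^2/\epsilon^2$. Replacing $g$ by the smoother costs at most another $\epsilon/2$, which proves the regret claim. For independent trajectories, $G^i$ is independent of trajectory $i$. Taking expectations and applying Jensen's inequality gives Eq. 6. ∎

**Continuous states.** Draw $n$ independent states from each $\phi_t$, and form the finite CRF on these states with uniform unary factors. It belongs to $\mathcal C(B,\tau)$ by Sec. 3.1. For fixed $x\in\mathcal X$, the numerator and denominator of its smoother, divided by $n^T$, are averages of bounded functions over the sampled grid. They are unbiased for the corresponding integrals, and their variances tend to zero. The denominator is at least $e^{-BT}$. So the finite smoothers converge in probability, and their expected risks converge by bounded convergence. The infimum in Eq. 6 is therefore at most the risk of the continuous model.

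### A.5 PROOF OF THEOREM 5.6

We use a truncated high-temperature expansion, as in Barvinok [2016] and Patel and Regts [2017].

**A complex bound.** At each vertex, perturb the real field by at most $1/26$ in supremum norm, and normalize the unary weights to have total mass 1. The resulting complex measure has $\ell_1$ norm at most $(26/25)/(24/25)=13/12$.

Let the edge potentials be $1+b_e$, where the $b_e$ are complex functions with $|b_e|\le p=1/(12D)$. For an edge set $E$, let $Z(E)$ be the integral of $\prod_{e\in E}(1+b_e)$ against the product of the vertex measures. Let $\langle\cdot\rangle_E$ be the corresponding normalized expectation. We claim that $Z(E)\ne0$ and that

$$\|\langle h\rangle_E\|\le2^{|U|}\|h\|_\infty \tag{12}$$

whenever $h$ depends only on the states in a vertex set $U$.

We use induction on $|E|$. The empty set is immediate. By the inductive hypothesis, adding an edge $e$ to a proper subset of $E$ multiplies $Z$ by $1+\langle b_e\rangle$, which has modulus at least $1-4p$. So $Z(E)\ne0$.

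Let $E_U$ be the set of edges of $E$ that meet $U$. If it is empty, Eq. 12 follows by integrating over $U$. Otherwise, expand $\prod_{e\in E_U}(1+b_e)$ and integrate over $U$. A term containing $i$ edges depends on at most $i$ remaining vertices and is bounded by $(13/12)^{|U|}p^i\|h\|_\infty$. Apply the inductive hypothesis for $E\setminus E_U$, and use $|Z(E)/Z(E\setminus E_U)|\ge(1-4p)^{D|U|}$. This gives

$$\|\langle h\rangle_E\|\le\Big[\frac{13}{12}\Big(\frac{1+2p}{1-4p}\Big)^D\Big]^{|U|}\|h\|_\infty.$$

The bracket is at most $\frac{13}{12}e^{1/6}\cdot\frac32<2$, which proves the claim.

**Expansion.** Fix a target vertex, and replace each $\psi_e$ by $1+\lambda_e(\psi_e-1)$. By Eq. 12, the marginal $F(\lambda,\theta+z)$ is holomorphic and bounded by 2 when all $|\lambda_e|\le2$ and all $\|z_u\|_\infty\le1/26$. Write

$$F=\sum_n\lambda^nF_n,$$

with $n$ ranging over multi-indices on the edges. Cauchy's estimate shows that each $F_n$ is stable, with single vertices as blocks. The one-variable estimate along the diagonal, where all $\lambda_e$ are equal, shows that keeping only $|n|\le m$ changes $F(1,\theta)$ by at most $2^{1-m}$.

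A marginal depends only on the connected component of its vertex. Hence $F_n=0$ unless the support of $n$, together with the target, is connected. In that case $F_n$ depends only on the vertex set $V(n)$ of that component, and $|V(n)|\le m+1$. Doubling the edges of the multigraph $n$ and taking an Euler tour encodes $n$ by a walk of length $2|n|$ from the target. So the number $\mathcal N$ of connected multi-indices with $|n|\le m$ is at most $2D^{2m}$.

**The kernel.** Average over these multi-indices:

$$K(x,x')=\frac1{\mathcal N}\sum_n\ \prod_{u\in V(n)}\big(2-\langle x_u,x_u'\rangle\big)^{-1}.$$

Then $K(x,x)\le1$. Approximate each $F_n$ by Lemma 5.3, with $\tau=1$ and $N=m+1+\lceil\log_2\mathcal N\rceil$. The total error, including truncation, is at most $3\cdot2^{-m}$. By (K2), the sum of the approximations has $K$-norm at most $\mathcal N^{3/2}e^{C(1+B^2)N}$. Take $m=\lceil\log_2(6/\epsilon)\rceil$ and repeat the gradient argument of A.4. The kernel can be evaluated by enumerating the walks. ∎

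### A.6 PROOF OF THEOREM 6.1

This proof and the next use $J$ blocks of $\tau$ positions. Within a block, the input is repeated and the transition potential is the identity. A total weight vector of norm at most $\Lambda$ can then be divided equally among the positions of the block. Any $\tau$ consecutive transitions cross a block boundary. The model is therefore $\tau$-forgetting if each boundary transition halves total variation.

Let $n=d=\lfloor e^\Lambda/3\rfloor$ and $J=\lfloor\log_{16}(1/\epsilon)\rfloor$. Block $j$ has a symbol $h_j\in[n]$ with total weight $\Lambda e_{h_j}$, and the symbols do not interact. On input $e_i$, we have $h_j=i$ with probability at least $3/4$. This channel $\Pi$ satisfies $\|I-\Pi\|_{\infty\to\infty}\le1/2$, so $\|\Pi^{-1}\|_{\infty\to\infty}\le2$.

The state also holds a record of all earlier symbols. At each boundary, an independent fair coin decides whether the record is erased permanently. The label of the last block has mean $\Gamma(h_1,\dots,h_J)$ if the record is intact, and mean zero otherwise. The labels of earlier blocks are constant. Upon erasure, the new state is independent of the old one, so the model is $\tau$-forgetting for every input.

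For any sign table $\sigma$ on $[n]^J$, take $\Gamma=2^{-J}(\Pi^{-1})^{\otimes J}\sigma$, which has entries in $[-1,1]$. On the input $(e_{i_1},\dots,e_{i_J})$, the smoother at the last position equals $2\cdot4^{-J}\sigma(i_1,\dots,i_J)$.

Choose $\sigma$ and the inputs uniformly. With $M\le n^J/2$ samples, the test input is unseen with probability at least $1/2$, and its sign is then independent of the sample. The expected excess squared loss is at least $2\cdot16^{-J}>\epsilon$. Hence $M>n^J/2=(1/\epsilon)^{\Omega(\Lambda)}$. ∎

### A.7 PROOF OF THEOREM 6.2

Sherstov [2022] proves the following. For every $\delta'>0$, there are DNF formulas on $n$ variables, of width bounded by a constant $c=c(\delta')$, such that every polynomial approximating their $0/1$ values pointwise within $1/3$ has degree $\Omega(n^{1-\delta'})$.

Take $\delta'=\delta/3$, and write such a formula as $F:\{\pm1\}^n\to\{\pm1\}$, with $+1$ for true. By linear programming duality, there are $p=\Omega(n^{1-\delta'})$ and a function $\varphi$ such that $\sum|\varphi|=1$, $\sum\varphi F\ge2/3$, and $\varphi$ is orthogonal to all polynomials of degree at most $p$.

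**One block.** The formula has $m\le(2n+1)^c$ terms. Put $\beta=\log(20m)$. Introduce a symbol for each term, with log-weight $\beta\sum(\text{literal}(z)-1)$, where the sum is over the term's literals. Add a null symbol with log-weight $-\beta$. Let $\chi(h)=-1$ for the null symbol and $\chi(h)=1$ otherwise, and let $G(z)$ be the mean of $\chi$ under these weights.

If some term is true, the null symbol has probability at most $e^{-\beta}$. If none is true, the term symbols have total probability at most $me^{-\beta}=1/20$. Thus $|G-F|\le1/10$, and $\sum\varphi G\ge1/2$.

We hide the variables as in the pattern matrix method [Sherstov, 2011]. The input is $u/\sqrt{2n}$, with $u\in\{\pm1\}^{n\times2}$. The model reads $z_i=\rho_iu_{i,\sigma_i}$, for signs $\rho_i$ and selectors $\sigma_i\in\{1,2\}$. The total weight vectors have norm at most $\beta\sqrt{2cn}$, and the constant terms go into the unary factors $\phi_t$. We can therefore take $n=\Omega(\Lambda^2/\log^2\Lambda)$, so that $p/\Lambda^{2-\delta}\to\infty$ as $\Lambda\to\infty$.

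**The chain.** Use $J=\lfloor\log_6(1/(2\sqrt\epsilon))\rfloor$ blocks, each with its own inputs, signs and selectors. The state of block $j$ is $(b_j,h_j)$, with label $b_j=\pm1$. Include the factors

$$1+\tfrac13b_jb_{j+1}\chi(h_j),\qquad b_{J+1}:=1.$$

Their largest and smallest values have ratio 2, so the model is $\tau$-forgetting by Sec. 3.1. Summing out $b_1,b_2,\dots$ in order gives a constant. Hence the $h_j$ are independent, and

$$f_1=3^{-J}\prod_jG(z^j).$$

**The norm bound.** Define $\Phi(u)=2^{-nJ}\prod_j\varphi(z^j)$, which depends on the choices $(\rho,\sigma)$. Then $\sum_u|\Phi(u)|=1$ and $\sum_u\Phi(u)f_1(u)\ge6^{-J}\ge2\sqrt\epsilon$.

For $S\subseteq[nJ]$, let $c_S=\sum_z\varphi^{\otimes J}(z)\prod_{i\in S}z_i$. Then $|c_S|\le1$, and $c_S=0$ unless $|S|>pJ$. Let $\hat K(U)$ be the Fourier coefficients of the Hilbert-space-valued map $u\mapsto K(u,\cdot)$. By Parseval's identity, $\sum_U\|\hat K(U)\|_K^2\le1$. Expanding $\varphi^{\otimes J}$ gives

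$$\sum_u\Phi(u)K(u,\cdot)=\sum_Sc_S\Big(\prod_{i\in S}\rho_i\Big)\hat K\big(\{(i,\sigma_i):i\in S\}\big).$$

Average the squared norm of this vector over uniform $\rho$ and $\sigma$. The signs cancel all cross terms. Each set $U$ is selected with probability at most $2^{-|U|}$. The average is therefore at most $2^{-pJ}$.

Fix $(\rho,\sigma)$ that attains this bound. Then $|\sum_u\Phi(u)g(u)|\le2^{-pJ/2}\|g\|_K$ for every $g$. Draw inputs from $|\Phi|$ and labels from the model. Excess squared loss at most $\epsilon$ implies $\mathbb E|f_1-g|\le\sqrt\epsilon$, and so

$$\|g\|_K\ge\sqrt\epsilon\;2^{pJ/2}.$$

For $\epsilon\le10^{-5}$ we have $J\ge0.15\log(1/\epsilon)$. The right side is then at least $(1/\epsilon)^{p/20-1/2}$, which proves the theorem for large $\Lambda$. ∎

### A.8 PROOF OF THEOREM 6.3

We correlate a smoother with a parity, following Kalai et al. [2008], and then apply the argument of Blum et al. [1994].

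Let $m$ be the largest odd integer at most $\Lambda\log(1/\epsilon)/8$, and put $h=\Lambda/(\sqrt2\,m)$. For small $\epsilon$, we have $h\le1$. Take $T=\tau$ and $x_t=u/\sqrt{2m}$, with $u$ uniform in $\{\pm1\}^{2m}$. Every label equals $\chi_I(u)=\prod_{i\in I}u_i$, for an unknown set $I$ of size $m$.

Consider the CRF with states $s=\pm1$, identity transitions, and weights $w_t(s)=\pm sB\mathbf 1_I/\sqrt m$. It lies in $\mathcal C(B,\tau)$, and its smoother is $\pm\tanh(h\sum_{i\in I}u_i)$. With the better sign, its absolute loss is $1-c$, where

$$c=\Big|\mathbb E\Big[\chi_I\tanh\Big(h\sum_{i\in I}u_i\Big)\Big]\Big|.$$

Use the identities $\tanh y=\int_0^\infty\frac{\sin(\xi y)}{\sinh(\pi\xi/2)}\,d\xi$ and $\mathbb E[\chi_Ie^{i\alpha\sum_{l\in I}u_l}]=(i\sin\alpha)^m$. They give

$$c=\frac1h\int_0^\pi\sin^m\alpha\ \sum_{k\ge0}\frac{(-1)^k}{\sinh\big(\pi(\alpha+k\pi)/(2h)\big)}\,d\alpha.$$

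Successive terms of the alternating series shrink by a factor of at least 2. The series is therefore at least half its first term, and hence at least $e^{-\pi\alpha/(2h)}$. Restrict to $\alpha\le\pi/2$ and use $\sin\alpha\ge2\alpha/\pi$. For small $\epsilon$,

$$c\ge\frac{e^{-\pi^2/(4h)}}{m+1}\ge\frac{\epsilon^{0.44}}{m+1}\ge3\epsilon.$$

Clipping to $[-1,1]$ does not increase absolute loss. So the learner's clipped output must have expected correlation at least $2\epsilon$ with $\chi_I$, for every $I$.

There are $N=\binom{2m}{m}\ge2^m\ge(1/\epsilon)^{\Lambda/12}$ choices of $I$ when $\epsilon$ is small. Write each query as $g_0(u)+a\,g_1(u)$, where $a$ is the common label and $|g_1|\le1$. Answer $\mathbb E g_0$ whenever the tolerance permits.

Fix the learner's random seed, and consider the run in which every query is answered this way. By Parseval's identity, at most $Q/\zeta^2$ sets $I$ are inconsistent with this run. All other sets lead to the same output, whose average absolute correlation with the $N$ parities is at most $N^{-1/2}$. Averaging over $I$ and the seed gives

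$$2\epsilon\le\frac{Q}{\zeta^2N}+N^{-1/2}.$$

Since $\Lambda\ge24$, we have $N^{-1/2}\le\epsilon$. Hence $Q/\zeta^2\ge\epsilon N\ge(1/\epsilon)^{\Lambda/24}$. ∎
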